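# False limits of the generalised variational Bayes algorithm for a normal mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised variational Bayes algorithm for a mixture of $m$ normal densities is known to converge locally for every step size $0<\varepsilon<2$. We ask whether, if the fitted mixture converges, its limit must be a variational Bayesian estimate. In large samples and away from the boundary of the parameter space, this holds for all data distributions and dimensions if and only if $\varepsilon\le m/(m-1)$. For larger steps, even under a correctly specified model, the components can exchange labels for ever while the fitted density converges geometrically to a wrong limit. Three standard variants can fail in this way for every $\varepsilon\in(1,2)$ once $m\ge3$. A modified precision update removes the failure throughout $0<\varepsilon<2$.

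**Keywords:** Mixture model, Variational Bayes, Over-relaxation, Label switching, Trace inequality

## 1 Introduction

Variational Bayesian estimates for mixture models (Attias (1999)) are calculated by iterating a mapping $T$ that resembles a step of the EM algorithm. Progress is slow when the components overlap, and an old remedy is to lengthen the step:

$$\Theta^{(k)}=(1-\varepsilon)\Theta^{(k-1)}+\varepsilon T(\Theta^{(k-1)})\triangleq\Phi^\varepsilon(\Theta^{(k-1)}).\tag{1}$$

Peters and Walker (1978) studied (1) for maximum likelihood estimation in normal mixtures, and showed that in large samples it converges locally whenever $0<\varepsilon<2$. Wang and Titterington (2006) obtained the same range for the variational algorithm, and showed that its stationary point near the true value is within $O(1/n)$ of the maximum likelihood estimator. In both papers the scatter matrices are centred at the current means rather than at the updated ones. Xu (1997) showed that this choice does not affect the local rate of the EM algorithm.

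Less is known far from a solution. For the EM algorithm itself, the ascent property implies under regularity conditions that limit points are stationary (Wu (1983)), although they may be poor local maxima (Jin et al. (2016)). Longer steps need not be ascent steps. Salakhutdinov and Roweis (2003) therefore adapted the step by monitoring the objective function, and Yu (2012) designed over-relaxed M-steps that retain monotonicity. Neither approach describes the limits of (1) with a fixed step.

It may seem that there is nothing to describe, because $\Phi^\varepsilon(\Theta)=\Theta$ is equivalent to $T(\Theta)=\Theta$. However, the labels of a mixture are arbitrary. The fitted density does not depend on them, and neither does the free energy, which is commonly used to decide when to stop. These quantities come to rest as soon as

$$\Phi^\varepsilon(\Theta)=\sigma\Theta\tag{2}$$

for some permutation $\sigma$ of the labels. For which step sizes does (2) force $T(\Theta)=\Theta$?

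We have not found this question in the literature. The closest work known to us is that of Plummer et al. (2020), who showed that parallel mean field updates for a two-node Ising model can alternate between two points with the same value of the objective. Earlier, Boyles (1983) constructed a generalised EM sequence whose likelihood converges although its parameters do not.

In this paper we show that, for the algorithm of Wang and Titterington (2006), the answer is $\varepsilon\le m/(m-1)$. We also show that this margin beyond $\varepsilon=1$ depends on two features of that algorithm which are invisible to a local analysis, namely the centring at the current means and the averaging of precisions rather than covariances.

## 2 The mixture model and the generalised algorithm

Let $N(y;\mu,\Gamma)$ be the normal density on $\mathbb R^d$ with mean $\mu$ and precision matrix $\Gamma$. For $m\ge2$, let

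$$p(y|\Theta)=\sum_{s=1}^m\pi_sN(y;\mu_s,\Gamma_s),\qquad \Theta=(\Theta_1,\dots,\Theta_m),\quad \Theta_s=(\pi_s,\mu_s,\Gamma_s).$$

We write $\mathcal P$ for the open set on which all $\pi_s$ are positive and all $\Gamma_s$ are positive definite. There is no need to impose $\sum_s\pi_s=1$, since each algorithm below multiplies $\sum_s\pi_s-1$ by $1-\varepsilon$. The norm $\|\Theta\|$ is the largest of the numbers $|\pi_s|$, the Euclidean norms $\|\mu_s\|$ and the operator norms $\|\Gamma_s\|$. The Frobenius norm is written $\|\cdot\|_F$, and $\nabla$ denotes the Fréchet derivative. Permutations act by $(\sigma\Theta)_s=\Theta_{\sigma(s)}$.

Let $P$ be a distribution on $\mathbb R^d$ that has finite second moments and is not concentrated on an affine hyperplane. Given positive label probabilities $r_s(y)$, depending on $\Theta$, put

$$\Pi_s=\int r_s\,dP,\quad dP_s=\frac{r_s\,dP}{\Pi_s},\quad M_s=\int y\,dP_s,\quad S_s=\Big\{\int(y-\mu_s)(y-\mu_s)'dP_s\Big\}^{-1},\tag{3}$$

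and let $T(\Theta)_s=(\Pi_s,M_s,S_s)$.

For the variational algorithm, the weights have a symmetric Dirichlet prior $\mathcal D(\lambda^0)$, the precisions have Wishart priors $\mathcal W(\nu^0,\Phi^0)$, and $\mu_s$ given $\Gamma_s$ is normal with mean $\rho^0$ and precision $\beta^0\Gamma_s$. We take $P$ to be the empirical distribution of $y_1,\dots,y_n$, and

$$r_s(y)\propto h_n(\pi_s)N(y;\rho_s,\bar\Gamma_s).\tag{4}$$

Here, with $n_s=n\pi_s$ and with $\psi$ denoting the digamma function,

$$\rho_s=\frac{n_s\mu_s+\beta^0\rho^0}{n_s+\beta^0},\qquad 
\bar\Gamma_s=(n_s+\nu^0)\Big\{n_s\Gamma_s^{-1}+\frac{n_s\beta^0}{n_s+\beta^0}(\mu_s-\rho^0)(\mu_s-\rho^0)'+\Phi^0\Big\}^{-1},$$

$$h_n(\pi_s)=\frac1n\exp\Big\{\psi(n_s+\lambda^0)-\frac{d}{2(n_s+\beta^0)}+\frac12\sum_{j=1}^d\Big[\psi\Big(\frac{n_s+\nu^0+1-j}{2}\Big)-\log\frac{n_s+\nu^0}{2}\Big]\Big\}.$$

The resulting mappings are denoted by $T_n$ and $\Phi_n^\varepsilon$. Iteration of $\Phi_n^\varepsilon$ is procedure (18) of Wang and Titterington (2006), and we call it *the generalised algorithm*.

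We say that $T$ is *prior-free* if, in place of (4),

$$r_s(y)\propto h(\pi_s)N(y;\mu_s,\Gamma_s)\tag{5}$$

for some positive nondecreasing function $h$. With $h(\pi)=\pi$ this gives the maximum likelihood iteration when $P$ is an empirical distribution, and the large-sample limit $T_\infty$ of $T_n$ when $P$ is the sampling distribution. It also covers $T_n$ itself, where defined, when $\beta^0$, $\nu^0$ and $\Phi^0$ are set to zero; in that case $h_n$ is increasing because $\psi'(x)>1/x$.

All these mappings are continuous and commute with permutations. Hence, if the iterates can be relabelled so as to converge to some $\Theta\in\mathcal P$, then $\Theta$ satisfies (2). We call $\Theta\in\mathcal P$ a *false limit* if

$$\Phi^\varepsilon(\Theta)=\sigma\Theta\ne\Theta$$

for some $\sigma$. At a false limit the fitted mixture is exactly reproduced by the algorithm, although $T(\Theta)\neq\Theta$.

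## 3 False limits of the generalised algorithm

Our first result does not require the data to come from a normal mixture.

**Theorem 1** *Let $0<\varepsilon<2$ and $\varepsilon\le m/(m-1)$, and let $d$ be arbitrary.*

*(a) If $T$ is prior-free, then $\Phi^\varepsilon$ has no false limit.*

*(b) Let the observations be a random sample from a distribution that has finite fourth moments and is not concentrated on an affine hyperplane. For any fixed prior, with probability 1, each compact subset of $\mathcal P$ contains no false limit of $\Phi_n^\varepsilon$ for all sufficiently large $n$.*

For two components the whole range $0<\varepsilon<2$ is therefore safe. For more components the bound cannot be improved, and the false limits that appear beyond it can be attracting.

To state this, let $\sigma(s)=s+1$ modulo $m$. We say that a density $p^*$ *traps* an algorithm if there are a number $\kappa<1$ and a closed ball $B\subset\mathcal P$ of positive radius, centred at a point with all weights equal to $1/m$, with the following property. For any fixed prior and for random samples from $p^*$, with probability 1, for all sufficiently large $n$,

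- $B$ contains a false limit $\bar\Theta_n$;
- for every starting value $\Theta^{(0)}\in B$ the iterates remain in $\mathcal P$, and
$$\|\Theta^{(k)}-\sigma^k\bar\Theta_n\|\le\kappa^k\|\Theta^{(0)}-\bar\Theta_n\|,\qquad k=1,2,\dots;$$
- the total variation distance between $p(\cdot|\bar\Theta_n)$ and $p^*$ exceeds $0.99$.

Any number less than 1 could replace $0.99$ in what follows.

**Theorem 2** *Let $m\ge3$ and $m/(m-1)<\varepsilon<2$. In every sufficiently large dimension $d$ there is a mixture of $m$ distinct, equally weighted normal densities that traps the generalised algorithm.*

Thus the model is correctly specified, the set of bad starting values does not shrink as $n$ grows, and the fitted density and the free energy both converge geometrically. Nevertheless, the limit is not a stationary point and has almost no overlap with the true density.

The proofs are given in the Appendix, and we describe their main steps here. For Theorem 1 we add the Kullback-Leibler divergences between the distributions $P_s$ in (3) around a cycle of $\sigma$. The weights and determinants cancel, leaving an identity in which only one term, a cyclic sum of traces, can be negative. Appendix B proves a matrix inequality which shows that this term is nonnegative for a cycle of length $L$ if $\varepsilon\le L/(L-1)$. Appendix C completes the proof, using the large-sample approximation in Appendix A for part (b).

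For Theorem 2 we arrange that each fitted component receives almost all the observations of one true component, overshoots it, and lands in the position previously held by its successor. The precision on a given block of coordinates rises $m-1$ times and then falls once. With $\alpha=1-1/\varepsilon$, the lack of fit before the step comes from the falling block and is proportional to $1/\alpha$. After the step it comes from the rising blocks and is proportional to $(m-1)/(1-\alpha)$. The observations prefer the old position when $\alpha>1/m$, that is, when $\varepsilon>m/(m-1)$. Appendices D and E make this argument precise.

## 4 The effect of the form of the update

Let $T^\dagger$ be defined as $T$, but with $M_s$ replacing $\mu_s$ in the formula for $S_s$. Then $T_n^\dagger$ is the ordinary variational Bayes iteration, expressed in terms of weighted sample moments. The average in (1) may also be taken in other coordinates $\chi$, applied to each component. We consider three variants.

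| Variant | Mapping | Coordinates $\chi(\Theta)_s$ that are averaged |
|---|---|---|
| I | $T_n^\dagger$ | $(\pi_s,\ \mu_s,\ \Gamma_s)$ |
| II | $T_n$ | $(\pi_s,\ \mu_s,\ \Gamma_s^{-1})$ |
| III | $T_n^\dagger$ | $(\pi_s,\ \pi_s\mu_s,\ \pi_s(\Gamma_s^{-1}+\mu_s\mu_s'))$ |

Variant I uses the centring of equations (11)-(13) of Wang and Titterington (2006), before the modification made for their analysis. Variant II has the form used by Peters and Walker (1978). In Variant III the natural parameters of the variational posterior are affine functions of $\chi$, so that the algorithm is natural gradient ascent with step $\varepsilon$ (Sato (2001)). In the definition of a trap, the ball and the norm now refer to the coordinates $\chi$.

All three variants have the same stationary points as the generalised algorithm, and the same linearisation there. Their false limits are quite different.

**Theorem 3** *In each of the following cases there is a mixture of $m$ distinct, equally weighted normal densities that traps the algorithm:*

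*(a) Variant I, for every $1<\varepsilon<2$ and every $m\ge3$, with $d=2$;*

*(b) Variant I, for every $0<\varepsilon<1$, with suitable $m$ and $d$;*

*(c) Variants II and III, for every $1<\varepsilon<2$, every $m\ge3$ and all sufficiently large $d$.*

When $\varepsilon=1$, Variant I is coordinate ascent and has no false limit, since the negative free energy increases strictly at every non-stationary point. Parts (a) and (b) show that no other step in $(0,2)$ is safe for all mixtures, even if the iteration is damped. The example in (a) is simple. The fitted components are thin ellipses centred at the vertices of a polygon, and each points along one side and collects a true cluster lying on that side.

A different change to the precision update restores the full range. Define

$$F(x)=\begin{cases}1+\varepsilon(x-1),&x\ge1,\\ \{1+\varepsilon(x^{-1}-1)\}^{-1},&0<x\le1.\end{cases}$$

Keep the updates of the weights and means in the generalised algorithm, but replace $\Gamma_s$ by

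$$\Gamma_s^{1/2}F\big(\Gamma_s^{-1/2}S_s\Gamma_s^{-1/2}\big)\Gamma_s^{1/2},\tag{6}$$

where $F$ acts on eigenvalues. This extrapolates the precision in directions in which it increases, and the covariance in the remaining directions. The construction is in the spirit of the monotone over-relaxation of Yu (2012).

**Theorem 4** *Let $0<\varepsilon<2$, and let $m$ and $d$ be arbitrary. The matrix (6) is always positive definite. The modified algorithm has the same stationary points as the generalised algorithm and the same derivative at each of them, and it satisfies conclusions (a) and (b) of Theorem 1.*

Theorems 3 and 4 are proved in Appendices E and F.

## 5 Conclusion

The range $0<\varepsilon<2$ describes the generalised algorithm near a solution. If convergence of the fitted mixture is to imply that a solution has been found, the correct range is $\varepsilon\le m/(m-1)$. With three or more components, none of the three variants is safe for any step in $(1,2)$. Update (6) excludes false limits without altering the local rate, at the cost of a spectral decomposition for each component. False limits can also be detected by monitoring the residual $T(\Theta)-\Theta$ in addition to the free energy.

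Theorems 1 and 4 identify limits; they do not assert that every run converges or that the weights remain positive. Theorems 2 and 3 provide open sets of bad starting values, but do not say how often a particular initialisation falls in them. Finally, the threshold is sharp uniformly over dimensions, and it may be larger for a fixed small $d$. Its value for univariate mixtures remains open.

## Appendix: Proofs of the theorems

### Appendix A *The large-sample limit of the iteration.*

Let $Z(\Theta)$ collect the moments $\int r_s(y)(1,y,yy')\,dP$, $s=1,\dots,m$, where $r_s\propto\pi_sN(y;\mu_s,\Gamma_s)$ and $P$ is the sampling distribution. If $(z_0,z_1,z_2)$ are the moments for component $s$, then

$$\Pi_s=z_0,\qquad M_s=z_1/z_0,\qquad S_s^{-1}=z_2/z_0-M_sM_s'+(M_s-\mu_s)(M_s-\mu_s)'.\tag{7}$$

We abbreviate this to $T_\infty(\Theta)=H(Z(\Theta),\Theta)$. For $T_\infty^\dagger$ the last term in (7) is omitted.

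**Lemma 1** *Under the sampling assumptions of Theorem 1(b), with probability 1, $T_n\to T_\infty$ and $T_n^\dagger\to T_\infty^\dagger$, together with their first derivatives, uniformly on compact subsets of $\mathcal P$.*

**Proof.** On a compact set, the integrands defining $Z$ and their derivatives are continuous in $\Theta$ and bounded by a multiple of $1+\|y\|^4$. Sample averages of a continuous, integrably dominated family indexed by a compact set converge uniformly with probability 1 (Jennrich (1969)). Hence the empirical version $Z_n$ and its derivative converge uniformly to $Z$ and $\nabla Z$. A countable exhaustion of $\mathcal P$ makes this simultaneous for all compact sets.

Let $J_n(\Theta)_s=(h_n(\pi_s),\rho_s,\bar\Gamma_s)$. Since $\psi(x)=\log x+O(1/x)$ and $\psi'(x)=1/x+O(1/x^2)$, the mapping $J_n$ tends to the identity, together with its derivative, uniformly on compact sets. The result follows because $T_n(\Theta)=H(Z_n(J_n(\Theta)),\Theta)$, and likewise for $T_n^\dagger$. ∎

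### Appendix B *A cyclic trace inequality.*

For $d=1$ the next lemma is a known elementary inequality, namely that $\sum_{s=1}^L\{1+(L-1)u_s\}^{-1}\ge1$ for positive numbers with product 1. We need it for matrices that do not commute. Matrix versions of other cyclic inequalities are studied by Choudhury and Sivakumar (2021).

**Lemma 2** *Let $L\ge2$, let $\Gamma_1,\dots,\Gamma_L$ be positive definite $d\times d$ matrices, and let $\Gamma_{L+1}=\Gamma_1$. Then*

$$\sum_{s=1}^L\operatorname{tr}\big[\{\Gamma_s+(L-1)\Gamma_{s+1}\}^{-1}\Gamma_s\big]\ge d.$$

**Proof.** Put $U_s=\Gamma_s^{-1}\Gamma_{s+1}$ and $X_s=\{I+(L-1)U_s\}^{-1}$. Each $X_s$ is diagonalisable with eigenvalues in $(0,1)$, and $U_1\cdots U_L=I$. Let

$$D_\eta=\sum_s\operatorname{tr}X_s-\eta\sum_s\log|X_s|.$$

We must show that $D_0\ge d$. Since $D_\eta\ge D_0$, it suffices to show that, for each $\eta>0$, $D_\eta$ has a minimiser at which $D_0\ge d$. We may then let $\eta\to0$ at any fixed point.

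The value of $D_\eta$ is unchanged if every $\Gamma_s$ is replaced by $A'\Gamma_sA$ with $A$ nonsingular, so we may take $\Gamma_1=I$. On a sublevel set of $D_\eta$ the eigenvalues of the $X_s$ are bounded away from zero. Hence $\Gamma_{s+1}\preceq b\Gamma_s$ for all $s$ and some $b\ge1$. Going around the cycle gives $b^{-L}I\preceq\Gamma_s\preceq b^LI$. A minimiser therefore exists, and by invariance it is an unconstrained minimiser.

Write $D_\eta=\sum_s\operatorname{tr}\omega(U_s)$, where $\omega(u)=x-\eta\log x$ and $x=\{1+(L-1)u\}^{-1}$. Let

$$\xi(u)=u\omega'(u)=(\eta-x)(1-x).$$

A symmetric perturbation $E$ of $\Gamma_s$ changes $U_{s-1}$ by $U_{s-1}\Gamma_s^{-1}E$ and, to first order, changes $U_s$ by $-\Gamma_s^{-1}EU_s$. At the minimiser, therefore,

$$\operatorname{tr}\big[\{\xi(U_{s-1})-\xi(U_s)\}\Gamma_s^{-1}E\big]=0$$

for all symmetric $E$. Both $U_{s-1}\Gamma_s^{-1}$ and $U_s\Gamma_s^{-1}$ are symmetric, and hence so are $\xi(U_{s-1})\Gamma_s^{-1}$ and $\xi(U_s)\Gamma_s^{-1}$. It follows that $\xi(U_s)=\Lambda$ does not depend on $s$.

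The matrix $\Lambda$ is diagonalisable over $\mathbb R$ and commutes with every $U_s$. Let $W$ be one of its eigenspaces, with dimension $w$ and eigenvalue $\lambda$. The $Lw$ eigenvalues of the restrictions $X_s|_W$ all solve $(\eta-x)(1-x)=\lambda$, a quadratic equation whose roots sum to $1+\eta$. Let $x_0$ be the smallest of these eigenvalues. If $x_0\ge1/L$, then $\sum_s\operatorname{tr}(X_s|_W)\ge w$.

Suppose instead that $x_0<1/L$, and let $W_s=W\cap\ker(X_s-x_0I)$. On $W_s$ the matrix $U_s$ acts as multiplication by $(x_0^{-1}-1)/(L-1)>1$. Since $U_1\cdots U_L=I$, we have $\bigcap_sW_s=\{0\}$, and so $\sum_s(w-\dim W_s)\ge w$. At least $w$ of the $Lw$ eigenvalues therefore equal the other root $1+\eta-x_0$. Consequently,

$$\sum_s\operatorname{tr}(X_s|_W)\ge w(1+\eta-x_0)+(L-1)wx_0\ge w.$$

Summing over the eigenspaces of $\Lambda$ gives $D_0\ge d$ at the minimiser. ∎

### Appendix C *Proof of Theorem 1.*

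*Part (a).* Suppose that $\Phi^\varepsilon(\Theta)=\sigma\Theta$. Consider a cycle of $\sigma$ of length $L\ge2$, and label its members so that $\sigma(s)=s+1$ modulo $L$. Since $L\le m$, we have $\varepsilon\le L/(L-1)$. All sums below are over this cycle. With $\Delta_s=\mu_{s+1}-\mu_s$,

$$\Pi_s=\pi_s+\frac{\pi_{s+1}-\pi_s}{\varepsilon},\qquad M_s=\mu_s+\frac{\Delta_s}{\varepsilon},\qquad S_s=\Gamma_s+\frac{\Gamma_{s+1}-\Gamma_s}{\varepsilon}.\tag{8}$$

Let $Q_s(y)=(y-\mu_s)'\Gamma_s(y-\mu_s)$ and $b_s=\log\{h(\pi_s)|\Gamma_s|^{1/2}/\Pi_s\}$. By (5),

$$\log\frac{dP_s}{dP_{s+1}}=b_s-b_{s+1}+\tfrac12(Q_{s+1}-Q_s).$$

By (3) and the second equation in (8),

$$\int Q_s\,dP_s=\operatorname{tr}(S_s^{-1}\Gamma_s),\qquad 
\int Q_{s+1}\,dP_s=\operatorname{tr}(S_s^{-1}\Gamma_{s+1})-\Big(\frac2\varepsilon-1\Big)\Delta_s'\Gamma_{s+1}\Delta_s.$$

The constants $b_s$ cancel around the cycle, and we obtain

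$$2\sum_s\mathrm{KL}(P_s\|P_{s+1})+\Big(\frac2\varepsilon-1\Big)\sum_s\Delta_s'\Gamma_{s+1}\Delta_s+\sum_s\operatorname{tr}\{S_s^{-1}(\Gamma_s-\Gamma_{s+1})\}=0.\tag{9}$$

The first two terms are nonnegative. By (8), the third is the sum of

$$\frac{1-u}{1+a(u-1)},\qquad a=\frac1\varepsilon,$$

over the $Ld$ eigenvalues $u$ of the matrices $\Gamma_s^{-1}\Gamma_{s+1}$. The denominator is positive at $a=1/\varepsilon$, being an eigenvalue of $\Gamma_s^{-1}S_s$, and is therefore positive on $[0,1/\varepsilon]$. On that interval the fraction has derivative $(u-1)^2/\{1+a(u-1)\}^2\ge0$ with respect to $a$. Since $1/\varepsilon\ge(L-1)/L$, the third term of (9) is at least

$$\sum_u\frac{L(1-u)}{1+(L-1)u}=\frac{L^2}{L-1}\Big\{\sum_u\frac1{1+(L-1)u}-d\Big\}\ge0,$$

by Lemma 2.

All three terms of (9) therefore vanish. Hence the $\mu_s$ coincide along the cycle, as do the $P_s$, and so the $S_s$ have a common value $S$. By (8), $\Gamma_{s+1}-S=(1-\varepsilon)(\Gamma_s-S)$. Since $|1-\varepsilon|<1$, going around the cycle gives $\Gamma_s=S$.

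It now follows from (5) that $\Pi_s$ is proportional to $h(\pi_s)$ along the cycle. The sequences $(\Pi_s)$ and $(\pi_s)$ are thus similarly ordered, and the rearrangement inequality and (8) give

$$0\ge\sum_s\Pi_s(\pi_{s+1}-\pi_s)=\Big(\frac1\varepsilon-\frac12\Big)\sum_s(\pi_{s+1}-\pi_s)^2.$$

The weights coincide as well. This holds for every cycle, so $\sigma\Theta=\Theta$.

*Part (b).* We first recall the standard reason why $\nabla T_\infty$ has real, nonnegative eigenvalues at any stationary point (compare Kunstner et al. (2021)). Let $t(y)$ be the vector of monomials of degree at most 2, and use the coordinates $\zeta$ defined by $\pi_sN(y;\mu_s,\Gamma_s)=\exp\{\zeta_s't(y)\}$. Put

$$A(\zeta)=\sum_s\int e^{\zeta_s't(y)}dy,\qquad K(\zeta)=\int\log\sum_se^{\zeta_s't(y)}\,dP.$$

Then $\nabla^2A$ is positive definite, $\nabla^2K$ is positive semidefinite, and $T_\infty^\dagger=(\nabla A)^{-1}\circ\nabla K$. At a stationary point the last term in (7) vanishes together with its derivative, so $\nabla T_\infty=(\nabla^2A)^{-1}\nabla^2K$ in these coordinates. Consequently, the eigenvalues of $\nabla\Phi_\infty^\varepsilon$ there are real and at least $1-\varepsilon>-1$.

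Work on the event in Lemma 1, and suppose that some compact set contains false limits $\Theta_n$ of $\Phi_n^\varepsilon$ for infinitely many $n$. Along a subsequence, the permutation $\sigma$ is fixed, $\Theta_n\to\Theta$, and

$$\frac{\sigma\Theta_n-\Theta_n}{\|\sigma\Theta_n-\Theta_n\|}\to v,$$

where $v$ is a unit vector in the range of $\sigma-I$. We have $\Phi_\infty^\varepsilon(\Theta)=\sigma\Theta$, so part (a) shows that $\sigma\Theta=\Theta$ and that $\Theta$ is stationary. In particular, $D=\nabla\Phi_\infty^\varepsilon(\Theta)$ commutes with $\sigma$. Moreover,

$$\Phi_n^\varepsilon(\sigma\Theta_n)-\Phi_n^\varepsilon(\Theta_n)=\sigma(\sigma\Theta_n-\Theta_n).$$

Dividing by $\|\sigma\Theta_n-\Theta_n\|$ and using the uniform convergence of the derivatives gives $Dv=\sigma v$.

Decompose $v$ over the complex eigenspaces of $\sigma$. Its component with eigenvalue 1 is zero, because $v$ lies in the range of $\sigma-I$. Some other component is nonzero, and is an eigenvector of $D$ whose eigenvalue is a root of unity different from 1. This contradicts the location of the eigenvalues of $D$. ∎

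### Appendix D *A sufficient condition for a trap.*

Consider the generalised algorithm, for which $\chi$ is the identity, or one of Variants I-III. Let $\sigma(s)=s+1$ modulo $m$. Given $\Theta^*,\Theta^\circ\in\mathcal P$ and a number $R\ge1$, define

$$a_{js}=R^{-1}\big\{\operatorname{tr}(\Gamma_s^\circ\Gamma_j^{*-1})+(\mu_j^*-\mu_s^\circ)'\Gamma_s^\circ(\mu_j^*-\mu_s^\circ)\big\}.$$

This measures how badly component $s$ of $\Theta^\circ$ fits component $j$ of $\Theta^*$.

**Lemma 3** *Given $m$, $0<\varepsilon<2$ and $C_0>1$, there is an $R_0$ for which the following holds. Let $R\ge R_0$ and $d\le C_0R$. Suppose that in both $\Theta^*$ and $\Theta^\circ$ all weights equal $1/m$, all means have norm at most $C_0\sqrt R$, and all precisions have eigenvalues in $[1/C_0,C_0]$. Suppose also that*

*(i) $(1-\varepsilon)\chi(\Theta^\circ)+\varepsilon\chi(\Theta^*)=\chi(\sigma\Theta^\circ)$;*

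*(ii) unless the algorithm is Variant I, all the means are zero;*

*(iii) $|\Gamma_s^\circ|$ does not depend on $s$, and $a_{js}\ge a_{jj}+1/C_0$ for $s\ne j$;*

*(iv) $\|\mu_j^*-\mu_s^\circ\|^2+\|\Gamma_j^*-\Gamma_s^\circ\|_F^2\ge R/C_0$ for all $j$ and $s$.*

*Then $p^*=p(\cdot|\Theta^*)$ has distinct components and traps the algorithm.*

**Proof.** The components are distinct because, by (iii), different rows of $(a_{js})$ have different minimisers.

Let $B$ be the closed ball of radius $\delta$ about $x^\circ=\chi(\Theta^\circ)$, where $\delta$ is small and will be chosen independently of $R$. We identify $\Theta$ with $\chi(\Theta)$ when writing $\Theta\in B$. The letters $c$ and $C$ denote positive constants depending only on $m$, $\varepsilon$ and $C_0$. For small $\delta$ we have $B\subset\mathcal P$ and $\|\nabla\chi^{-1}\|\le C$ on $B$; for Variant III this uses (ii).

*Step 1: the labels are almost deterministic.* Let $f_s(y)=\log\{\pi_sN(y;\mu_s,\Gamma_s)\}$ and $r_s\propto e^{f_s}$, and let $\mathbb E_j$ denote expectation under the $j$th true component. Differentiation with respect to the parameters gives

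$$\|\nabla f_s(y)\|\le C(R+\|y\|^2)\quad\text{on }B.\tag{10}$$

Fix $s\ne j$ and put $V=f_j-f_s$. At $\Theta^\circ$, condition (iii) gives $\mathbb E_jV=R(a_{js}-a_{jj})/2\ge R/(2C_0)$. By (10), this expectation changes by at most $C\delta R$ over $B$. Hence $\mathbb E_jV\ge R/(4C_0)$ on $B$ if $\delta$ is small.

Write $y=\mu_j^*+\Gamma_j^{*-1/2}z$, with $z$ standard normal. Then $V=z'Az+b'z+\text{constant}$, where $A$ is symmetric, $\|A\|\le C$ and $\|b\|^2\le CR$. If $0\le t\le1$ and $t\|A\|\le1/4$, evaluation of the Gaussian integral gives

$$\log\mathbb E_je^{-tV}\le-t\,\mathbb E_jV+2t^2\|A\|_F^2+t^2\|b\|^2\le-\frac{tR}{4C_0}+Ct^2R.$$

Since $r_s\le\min(1,e^{-V})\le e^{-tV}$, a small fixed $t$ yields

$$\mathbb E_j(1-r_j)\le Ce^{-cR}\quad\text{uniformly on }B.\tag{11}$$

*Step 2: approximation of the limiting iteration.* Let $Z^0$ collect the moments $m^{-1}\mathbb E_s(1,y,yy')$. For all $s$ and $j$,

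$$|r_s-1_{\{s=j\}}|\le1-r_j,\qquad \|\nabla r_s\|\le2r_s(1-r_s)\max_l\|\nabla f_l\|\le2(1-r_j)\max_l\|\nabla f_l\|.$$

We also have $\mathbb E_j\|y\|^8\le CR^4$. Thus (10), (11) and the Cauchy-Schwarz inequality give

$$\|Z(\Theta)-Z^0\|+\|\nabla Z(\Theta)\|\le CR^2e^{-cR}\quad\text{on }B.$$

Write $T$ for whichever of $T_\infty$ and $T_\infty^\dagger$ is relevant, and let $T^0(\Theta)=H(Z^0,\Theta)$, with the corresponding $H$. For large $R$ and moments within the above distance of $Z^0$, the quantities in (7) satisfy $z_0\ge c$ and $S_s^{-1}\succeq cI$. The first two derivatives of $\chi\circ H$ are then bounded by a fixed power of $R$. It follows that $\chi\circ T-\chi\circ T^0$ and its derivative tend to zero uniformly on $B$ as $R\to\infty$.

For Variants I and III, $T^0$ is identically $\Theta^*$. For the other two algorithms, (ii) gives

$$T^0(\Theta)_s=\big(1/m,\ 0,\ (\Gamma_s^{*-1}+\mu_s\mu_s')^{-1}\big).$$

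In every case $T^0(\Theta^\circ)=\Theta^*$, and the derivative of $\chi\circ T^0\circ\chi^{-1}$ has norm at most $C\delta$ on $B$.

*Step 3: contraction.* Put $\kappa=(1+|1-\varepsilon|)/2<1$ and

$$G(x)=\sigma^{-1}\{(1-\varepsilon)x+\varepsilon\chi(T(\chi^{-1}(x)))\}.$$

Choose first $\delta$ small and then $R_0$ large. By (i) and Step 2,

$$\sup_B\|\nabla G\|<\kappa,\qquad\|G(x^\circ)-x^\circ\|<(1-\kappa)\delta.$$

With $R$ and $d$ now fixed, Lemma 1 shows that, with probability 1, the sample version $G_n$ satisfies the same inequalities for all large $n$. It is then a contraction of $B$ into itself, with a fixed point $\chi(\bar\Theta_n)$.

The algorithm sends $\bar\Theta_n$ to $\sigma\bar\Theta_n$. These points differ, because $\mathbb E_j(f_j-f_s)>0$ on $B$ for $s\neq j$. Since the algorithm commutes with $\sigma$, its $k$th iterate is $\sigma^kG_n^k$. This proves the first two requirements for a trap.

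*Step 4: distance from the true density.* Let $u_1,\dots,u_d$ be the eigenvalues of $\Gamma^{-1}\tilde\Gamma$ and let $\Delta=\mu-\tilde\mu$. Then

$$\int\{N(y;\mu,\Gamma)N(y;\tilde\mu,\tilde\Gamma)\}^{1/2}dy=\prod_{i=1}^d\Big(\frac{2\sqrt{u_i}}{1+u_i}\Big)^{1/2}\exp\Big\{-\tfrac14\Delta'(\Gamma^{-1}+\tilde\Gamma^{-1})^{-1}\Delta\Big\}.$$

Under our bounds on the precisions this is at most $\exp\{-c(\|\Delta\|^2+\|\Gamma-\tilde\Gamma\|_F^2)\}$. Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$, condition (iv) persists on $B$, with $2C_0$ in place of $C_0$, when $\delta$ is small. The weights of $\bar\Theta_n$ sum to 1, and summing over pairs of components gives

$$\int\min\{p(y|\bar\Theta_n),p^*(y)\}\,dy\le m^2e^{-cR}.$$

This is less than $0.01$ if $R_0$ is large. ∎

### Appendix E *Proofs of Theorems 2 and 3.*

We verify the conditions of Lemma 3, with $C_0$ independent of $R$. Put $\alpha=1-1/\varepsilon$ and read indices modulo $m$. In each example all weights are $1/m$, and we specify $\Theta^\circ$ and define $\Theta^*$ by

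$$\chi(\Theta^*)_s=\alpha\chi(\Theta^\circ)_s+(1-\alpha)\chi(\Theta^\circ)_{s+1}.\tag{12}$$

This is condition (i). The determinants $|\Gamma_s^\circ|$ will be equal by symmetry.

*Theorem 2.* Here $1/m<\alpha<1/2$. Divide the coordinates into $m$ blocks of size $R=\lfloor d/m\rfloor$, and give any remaining coordinates precision 1 in all components. For $b>1$, put

$$\gamma_k=b^k\quad(0\le k\le m-1),\qquad g_k=\alpha\gamma_k+(1-\alpha)\gamma_{k+1},$$

where $\gamma$ is extended periodically. Let all means be zero, and let $\Gamma_s^\circ$ be diagonal with value $\gamma_{s+l}$ on block $l$. Then $\Gamma_s^*$ has value $g_{s+l}$ on that block.

Up to a common additive constant, $a_{j,j+i}$ equals $A_i=\sum_k\gamma_{k+i}/g_k$. As $b\to\infty$,

$$A_0=\frac{m-1}{\alpha+(1-\alpha)b}+\frac{b^{m-1}}{\alpha b^{m-1}+1-\alpha}\to\frac1\alpha,$$

$$A_1=\frac{(m-1)b}{\alpha+(1-\alpha)b}+\frac1{\alpha b^{m-1}+1-\alpha}\to\frac{m-1}{1-\alpha},$$

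and $A_i\ge b^i/g_0\to\infty$ for $2\le i\le m-1$. Since $\alpha>1/m$, we can fix $b$ so that $A_0<A_i$ for $1\le i\le m-1$. This gives (iii). Every $\Gamma_s^\circ$ has a block with value $b^{m-1}$, which exceeds every $g_k$, and this gives (iv).

*Theorem 3(a).* Here $0<\alpha<1/2$. Let $v_1,\dots,v_m$ be the successive vertices of a regular polygon in $\mathbb R^2$, and let $e_s$ be a unit normal to the side $[v_s,v_{s+1}]$. For $\tau>0$, set

$$\mu_s^\circ=\sqrt R\,v_s,\qquad\Gamma_s^\circ=e_se_s'+\tau I.$$

By (12), $\Gamma_j^*$ is positive definite and $\mu_j^*=\sqrt R\,w_j$, where $w_j=\alpha v_j+(1-\alpha)v_{j+1}$ is interior to side $j$. Since $w_j$ is not a vertex, (iv) holds. As $R\to\infty$,

$$a_{js}\to\{e_s'(w_j-v_s)\}^2+\tau\|w_j-v_s\|^2.$$

The first term is zero for $s=j$ and positive otherwise. Thus (iii) holds for a small fixed $\tau$ and all large $R$.

*Theorem 3(b).* Choose $\theta\in(1-\varepsilon,1)$ and an integer $q\ge2$ such that

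$$\theta^{q-1}<\min\{\varepsilon^2,(1-\varepsilon)^2\},$$

and let $m=d=2q$. For $1\le k\le q$, put $x_k=1$, $x_{k+q}=-1$ and $\gamma_k=\gamma_{k+q}=\theta^{k-1}$. Set

$$\mu_s^\circ=\sqrt R\,(x_{s+1},\dots,x_{s+m})',\qquad\Gamma_s^\circ=\operatorname{diag}(\gamma_{s+1},\dots,\gamma_{s+m}).$$

The diagonal entries of the true precisions are $\{\gamma_{k+1}-(1-\varepsilon)\gamma_k\}/\varepsilon$, which are positive because $\gamma_{k+1}\ge\theta\gamma_k$. The true means are obtained by replacing $x_k$ by $w_k$, where $w_k=x_k$ except that $w_q=-w_{2q}=1-2/\varepsilon$. Since $|w_q|>1$, condition (iv) holds.

As $R\to\infty$, $a_{j,j+i}$ tends to

$$A_i=\sum_{k=1}^{2q}\gamma_{k+i}(w_k-x_{k+i})^2=2\sum_{k=1}^{q}\gamma_{k+i}(w_k-x_{k+i})^2.$$

In particular, $A_0=8\theta^{q-1}/\varepsilon^2$. For $1\le i\le q$, the term $k=q+1-i$ shows that

$$A_i\ge8\min\{1,(1-\varepsilon)^2/\varepsilon^2\}>A_0.$$

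For $q<i<2q$, the term $k=q$ shows that $A_i\ge8\theta^{i-q-1}/\varepsilon^2>A_0$. This gives (iii).

*Theorem 3(c).* Use the construction for Theorem 2, now with any $0<\alpha<1/2$, but let $\gamma_{s+l}$ and $g_{s+l}$ be variances instead of precisions. Since the weights are equal and the means are zero, (12) holds for both Variants II and III. Condition (iv) holds as before.

Now $A_i=\sum_kg_k/\gamma_{k+i}$, so that $A_0\le mb$. The term $k=m-i$ gives $A_1\ge\alpha b^{m-1}$, and $A_i\ge(1-\alpha)b^{m-i+1}$ for $2\le i\le m-1$. As $m\ge3$, all these bounds are at least $\alpha b^2$. Condition (iii) follows on taking $b>m/\alpha$. ∎

### Appendix F *Proof of Theorem 4.*

The function $F$ is positive and continuously differentiable, equals 1 only at $x=1$, and satisfies $F(x)=1+\varepsilon(x-1)+O((x-1)^2)$. Hence (6) is positive definite and equals $\Gamma_s$ only if $S_s=\Gamma_s$. It differs from $(1-\varepsilon)\Gamma_s+\varepsilon S_s$ by $O(\|S_s-\Gamma_s\|^2)$ near a stationary point. This proves the assertions about stationary points and derivatives.

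We claim that, with $u=F(x)$,

$$\frac{1-u}{x}>-\log u\qquad(x\ne1).\tag{13}$$

If $x>1$, then $x=1+(u-1)/\varepsilon>(1+u)/2$, and so $(u-1)/x<2(u-1)/(u+1)<\log u$. If $x<1$, then similarly $1/x>(1+1/u)/2$, and so

$$\frac{1-u}{x}>\frac{1/u-u}{2}=\sinh(-\log u)>-\log u.$$

Suppose that $T$ is prior-free and that the modified algorithm sends $\Theta$ to $\sigma\Theta$. Consider a cycle of $\sigma$ of any length. Identity (9) still holds, since its derivation did not use the precision update. Let $x$ run over the eigenvalues of the matrices $\Gamma_s^{-1/2}S_s\Gamma_s^{-1/2}$ in the cycle. By (6) and (13),

$$\sum_s\operatorname{tr}\{S_s^{-1}(\Gamma_s-\Gamma_{s+1})\}=\sum_x\frac{1-F(x)}{x}\ge-\sum_x\log F(x)=-\sum_s\log\frac{|\Gamma_{s+1}|}{|\Gamma_s|}=0,$$

with equality only if every $x$ equals 1. Thus (9) forces the means and precisions to be constant along the cycle. The weights are constant by the argument in Appendix C, and conclusion (a) follows.

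Finally, a continuously differentiable scalar function induces a continuously differentiable mapping of symmetric matrices (Bhatia (1997), Section V.3). By Lemma 1, the modified sample iteration therefore converges to its large-sample version, together with its derivative, uniformly on compact sets. The derivative at a stationary point is unchanged, so the proof of Theorem 1(b) applies as it stands. ∎
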